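# The Number of Commodities Needed to Realize the Efficient Sets of a Co-operative Economy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exchange economy of $m$ companies with continuous concave production functions, each coalition faces a vector-optimization problem. The outcome sets of these problems form a totally balanced game without side payments, with convex, compactly generated sets. We show that the number of commodities needed to realize every such game is $2^{m+O(\log m)}$: for $m\ge6$ it lies between $\binom{m-1}{\lfloor m/2\rfloor}$ and $m^22^{m-1}$. The lower bound persists under small perturbations of the game. For games generated by nonnegative outcomes we also show that $m$ commodities give an approximation within the factor $m$, whereas $\ell$ commodities cannot guarantee a factor below $m/(800\ln^2(\ell m))$.

*Mathematics Subject Classification:* 90C29, 91A12, 49N15.

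*Key words:* vector-optimization, efficiency, duality, market game, number of commodities.

## 1. Introduction

In [16] Thach studies a co-operative economy of $m$ companies and characterizes its weakly efficient strategies by a duality equation. The efficient set can thus be read from the dual strategies. In this article we use that correspondence in the inverse direction. We prescribe the efficient outcomes of the economy and of all its coalitions. We then ask how large the space of prices, that is, the number of commodities, has to be.

With side payments the answer is known. Shapley and Shubik [15] proved that the games of markets are the totally balanced games. Hart [10] proved that $m-1$ commodities, besides money, suffice and may be necessary.

Without side payments, a single efficient set needs at most $m(m-1)$ commodities (Billera and Bixby [3]; see also [6, 11]). For whole games, Billera and Bixby [4, 5] realized the polyhedral totally balanced ones, and Mas-Colell [12] those that are totally balanced with slack. Billera [2] treated more general markets, in which commodities can be transformed into other commodities. We know of no published counterpart of Hart's theorem for exchange economies without side payments.

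Let $\ell(m)$ be the least number of commodities with which exchange economies with continuous concave production functions realize every totally balanced game of $m$ companies, as defined in Sec. 2. We prove that
$$\binom{m-1}{\lfloor m/2\rfloor}\le \ell(m)\le m^22^{m-1}\qquad(m\ge6).$$
So the number is exponential, and its base is exactly 2. The upper bound contains the statement, left open by Billera and Bixby, that finitely many commodities always suffice.

The obstruction is not confined to exact realization. For nonnegative games, any fixed approximation factor still requires exponentially many commodities. With polynomially many, the best factor that can be guaranteed is $m$, up to a factor $O(\log^2m)$.

Sec. 2 gives the definitions and the duality equation of a coalition. The upper bound is proved in Sec. 3 and the lower bound in Sec. 4. Sec. 5 treats approximation, and Sec. 6 states what remains open.

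## 2. Preliminaries

Let $M=\{1,\dots,m\}$. A *coalition* is a nonempty subset of $M$. Vectors of $R^S$ are extended by zeros outside $S$. We write $1_S$ for the indicator vector of $S$, and $c(S)=\sum_{i\in S}c_i$.

An *economy* $E$ with $\ell\ge1$ commodities gives each company $i$ an endowment $\omega^i\in R^\ell_+$ and a continuous concave production (or utility) function $f_i:R^\ell_+\to R$. An *allocation* of a coalition $S$ is a family of vectors $x^i\in R^\ell_+$, $i\in S$, with sum $\omega(S)=\sum_{i\in S}\omega^i$. The coalition faces the problem
$$f_i(x^i)\to\max\quad i\in S,\qquad\text{s.t. $x$ is an allocation of $S$},$$
whose outcome set is
$$V_E(S)=\{y\in R^S:\ y_i\le f_i(x^i)\ \ \forall i\in S\text{ for some allocation $x$ of }S\}.$$
We do not assume that the $f_i$ are nondecreasing, but those we construct will be.

A *game* $V$ assigns to each coalition a set $V(S)=K_S-R^S_+$, where $K_S\subset R^S$ is nonempty, compact and convex. It is *polyhedral* if the $K_S$ can be chosen to be polytopes, and *nonnegative* if they can be chosen in $R^S_+$. It is *totally balanced* if
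$$\delta_T\ge0,\quad \sum_T\delta_T1_T=1_S,\quad y^T\in V(T)\quad\Longrightarrow\quad\sum_T\delta_Ty^T\in V(S).$$
By concavity, $V_E$ is a totally balanced game. We say that $E$ *realizes* $V$ if $V_E=V$. For $\lambda\ge0$ we set $h_S(\lambda)=\max\{\lambda\cdot y:y\in V(S)\}$, and we define $h^E_S$ from $V_E$ in the same way.

**Lemma 2.1.** *Let $E$ be an economy, and let $\lambda\in R^S_+$ have support $D\ne S$. There are $p\in R^\ell_+$ and $b\in R^S$ such that*
$$b(S)=h^E_S(\lambda),\qquad b_i=p\cdot\omega^i\quad\forall i\in S\setminus D,\tag{1}$$
$$\lambda_if_i(x)\le b_i+p\cdot(x-\omega^i)\qquad\forall i\in S,\ \ 0\le x\le\omega(S).\tag{2}$$
*Moreover, if $T\subset S$ and an allocation $x$ of $T$ attains $y\in V_E(T)$, then*
$$\lambda\cdot y+\sum_{i\in T\setminus D}p\cdot x^i\le b(T).\tag{3}$$

*Proof.* Give price zero to the commodities that $S$ does not own, and discard them. The function
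$$\varphi(z)=\max\Big\{\sum_{i\in S}\lambda_if_i(x^i):\ x^i\ge0,\ \sum_{i\in S}x^i=z\Big\}$$
is finite and concave on the orthant. It is nondecreasing, because a company of weight zero can absorb any surplus. Hence it has a supergradient $p\ge0$ at the interior point $\omega(S)$.

The numbers $\pi_i=\sup_{x\ge0}(\lambda_if_i(x)-p\cdot x)$ have sum $\varphi(\omega(S))-p\cdot\omega(S)$, so they are finite. Also $\pi_i=0$ for $i\notin D$. Thus $b_i=\pi_i+p\cdot\omega^i$ satisfies (1) and (2). To obtain (3), add (2) over $T\cap D$, and use (1) and $\sum_{i\in T}(x^i-\omega^i)=0$. ■

Suppose that the $f_i$ are nonzero, nonnegative and positively homogeneous, that $\omega(S)>0$, and that $h_S^E(\lambda)=1$. Then all $\pi_i$ vanish, and $\lambda_i\le f_i^*(p)$ for the conjugate of [16]. At a maximizing allocation, (1) becomes Thach's duality equation $\sum_if_i(x^i)f_i^*(p)=1$. Our lower bounds use the second term in (3): a coalition with no duality gap leaves no priced commodity with a company of weight zero.

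For a game $V$ define the cone of *dual strategies*
$$P=\{(\lambda,c)\in R^m_+\times R^m_+:\ \lambda\cdot y\le c(T)\ \ \forall T,\ \forall y\in V(T)\}.$$
A set $Q\subset P$ *describes* $V$ if, for every $S$,
$$V(S)=\{y\in R^S:\ \lambda\cdot y\le c(S)\ \ \forall(\lambda,c)\in Q\}.$$
The next lemma is the classical argument of Bondareva and Shapley (cf. [4, 15]).

**Lemma 2.2.** *Let $V$ be totally balanced, with $K_T\subset[0,1]^T$ for all $T$. Then $P$ describes $V$. If $V$ is polyhedral, so does a finite subset of $P$.*

*Proof.* Fix $S$ and $\lambda\in R^S_+$. By linear programming duality and total balancedness,
$$\min\{c(S):c(T)\ge h_T(\lambda)\ \forall T\subset S\}=\max\Big\{\sum_T\delta_Th_T(\lambda):\delta\ge0,\ \sum_T\delta_T1_T=1_S\Big\}=h_S(\lambda).$$
A minimizer $c\in R^S$ is nonnegative, since $h_{\{i\}}(\lambda)\ge0$. Set $c_i=\lambda(S)$ for $i\notin S$. Then $(\lambda,c)\in P$ and $c(S)=h_S(\lambda)$. The inequalities $\lambda\cdot y\le h_S(\lambda)$ define $V(S)$, and finitely many suffice in the polyhedral case. ■

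Our examples are built as follows. Take a finite list of pairs $(T_q,y^q)$ with $y^q\in R^{T_q}$, and add the pairs $(\{i\},0)$, $i\in M$. The polytopes
$$K_S=\Big\{\sum_q\delta_qy^q:\ \delta\ge0,\ \sum_q\delta_q1_{T_q}=1_S\Big\}$$
define a totally balanced game, which we call the game *generated* by the list. It satisfies $y^q\in V(T_q)$, and for $\lambda,c\ge0$,
$$\lambda\cdot y^q\le c(T_q)\ \text{ whenever }T_q\subset S\quad\Longrightarrow\quad h_S(\lambda)\le c(S).\tag{4}$$

## 3. An economy with prescribed efficient sets

An increasing affine change of the outcome scale preserves total balancedness and realizability. So in this section we assume $K_T\subset[0,1]^T$ for all $T$. We first choose the trades, then the prices, and finally obtain the production functions by conjugation.

**Lemma 3.1.** *Let $Q$ describe $V$. Fix endowments in $R^\ell_+$, a number $L$, and an allocation $x(T,y)$ of $T$ for every $T$ and $y\in K_T$. Suppose that each $(\lambda,c)\in Q$ has a price vector $p=p(\lambda,c)\ge0$ such that*
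$$W_i:=c_i+p\cdot(x^i(T,y)-\omega^i)\ge\lambda_iy_i\qquad\forall T,\ y\in K_T,\ i\in T,\tag{5}$$
$$p\cdot\omega^i\le c_i+L\lambda_i\qquad\forall i\in M.\tag{6}$$
*Then an economy with these endowments and nondecreasing production functions realizes $V$.*

*Proof.* Define
$$f_i(x)=\inf\Big\{\frac{c_i+p(\lambda,c)\cdot(x-\omega^i)}{\lambda_i}:\ (\lambda,c)\in Q,\ \lambda_i>0\Big\}.$$
The index set is nonempty because $V(\{i\})\ne R$. By (6), $f_i\ge-L$ on $R^\ell_+$. So $f_i$ is finite, concave, nondecreasing and upper semicontinuous there. Such a function is continuous on a polyhedron [14, Theorem 10.2]. By (5), $f_i(x^i(T,y))\ge y_i$, whence $V(T)\subset V_E(T)$.

Conversely, let $x$ be an allocation of $S$, and let $(\lambda,c)\in Q$. The inequality $\lambda_if_i(x^i)\le c_i+p\cdot(x^i-\omega^i)$ holds by definition if $\lambda_i>0$, and by (6) if $\lambda_i=0$. Summing gives $\sum_{i\in S}\lambda_if_i(x^i)\le c(S)$. Since $Q$ describes $V$, we obtain $V_E(S)\subset V(S)$. ■

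**Theorem 3.2.** *Every totally balanced game of $m$ companies is realized by an economy with at most $m^22^{m-1}$ commodities.*

*Proof.* We use three kinds of commodities. There is one unit of each, owned by the company $i$ in its name. The allocation $x(T,y)$ results from the following transfers and no others.

- $[i,D]$, for $\emptyset\ne D\subset M\setminus\{i\}$. If $i\in T$ and $D\cap T\ne\emptyset$, it goes to the smallest element of $D\cap T$.
- $[S,i,j]$, for distinct $i,j\in S$. If $T=S$, it goes to $j$.
- $[S,i,j]'$, for distinct $i,j\in S$. If $T=S$, the amount $y_j$ of it goes to $j$.

Their number is $m(2^{m-1}-1)+2m(m-1)2^{m-2}<m^22^{m-1}$.

We apply Lemma 3.1 with $Q=P$. Fix $(\lambda,c)\in P$, and list the companies as $s_1,\dots,s_m$ in order of nonincreasing weight. Set
$$D_k=\{s_1,\dots,s_k\},\qquad\gamma_1=+\infty,\qquad\gamma_k=m\lambda_{s_k}\quad(k\ge2).$$
For $i=s_r$ and $k<r$, give $[i,D_k]$ the price
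$$\min(c_i,\gamma_k)-\min(c_i,\gamma_{k+1})\ge0.$$
For each $i$ these prices add up to at most $c_i$.

Now consider a coalition $T$, and let $t=s_q$ be its first member in the list. Let $i=s_r$ be another member, so that $r>q$. The commodities of the first kind that $i$ gives away in $T$ have total price
$$\min(c_i,\gamma_q)-\min(c_i,\gamma_r).$$
Let $\rho_i$ be the total price of those it receives. This number depends on $T$ but not on $y$. Company $i$ can receive $[j,D_k]$ only if $k\ge r$, so $\rho_i\le(m-1)\gamma_r$. Give
$$[T,i,t]\ \text{ the price }\ \min(c_i,\gamma_r)+\rho_i\le m^2\lambda_i,\qquad[T,t,i]'\ \text{ the price }\ \lambda_i\le\lambda_t.$$
Do this for all $T$ and all $i\in T\setminus\{t\}$, and give all remaining commodities price zero. Each coalition containing a company $j$ adds at most $m^2\lambda_j$ to the value of its endowment. Hence (6) holds with $L=m^22^{m-1}$.

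It remains to check (5). Adding up the transfers, we find
$$W_i=c_i-\min(c_i,\gamma_q)+\lambda_iy_i\ge\lambda_iy_i\qquad\forall i\in T\setminus\{t\}.$$
Since $\sum_{i\in T}W_i=c(T)$,
$$W_t=c_t+\sum_{i\in T\setminus\{t\}}\big(\min(c_i,\gamma_q)-\lambda_iy_i\big).$$
If $c_i\le\gamma_q$ throughout this sum, then $W_t-\lambda_ty_t=c(T)-\lambda\cdot y\ge0$. Otherwise $\gamma_q$ is finite, one of the minima equals $m\lambda_t$, and
$$W_t\ge m\lambda_t-(m-1)\lambda_t\ge\lambda_ty_t.\qquad■$$

**Theorem 3.3.** *Every polyhedral totally balanced game is realized with at most $2m\binom m{\lfloor m/2\rfloor}$ commodities.*

*Proof.* The subsets of $M$ can be partitioned into $\binom m{\lfloor m/2\rfloor}$ chains [8]. So there are that many linear orders of $M$ such that every subset is an initial segment of one of them.

For each such order $\sigma$ and each $i$ take two commodities. Company $i$ owns one unit of $[\sigma,i]$, and each predecessor of $i$ owns one unit of $[\sigma,i]'$. Let $t$ be the $\sigma$-first member of $T$. In $x(T,y)$, every other member $i$ gives its unit of $[\sigma,i]$ to $t$ and receives from $t$ the amount $y_i$ of $[\sigma,i]'$.

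Let a finite set $Q$ describe $V$. For $(\lambda,c)\in Q$ choose an order $\sigma$ in which the support of $\lambda$ is an initial segment. Price $[\sigma,i]$ at $c_i$, $[\sigma,i]'$ at $\lambda_i$, and the commodities of the other orders at zero. Then $W_i=\lambda_iy_i$ for $i\ne t$, and $W_t-\lambda_ty_t=c(T)-\lambda\cdot y\ge0$. This is (5). If $\lambda_i=0$, all successors of $i$ have weight zero, so $p\cdot\omega^i=c_i$. As $Q$ is finite, (6) holds for large $L$. ■

## 4. A lower bound with the same exponential rate

Let $m\ge6$ and $k=\lfloor m/2\rfloor$. Following Graham and Sloane [9], classify the $k$-subsets of $M$ by the sum of their elements modulo $m$, and let $\mathcal F$ be a largest class. Exchanging one element changes this sum, so
$$|D\setminus D'|\ge2\qquad\text{for distinct }D,D'\in\mathcal F.\tag{7}$$
List all pairs $(D,i)$ with $D\in\mathcal F$ and $i\notin D$ as $(D_d,i_d)$, $d=1,\dots,N$. Then
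$$N\ge\frac{m-k}m\binom mk=\binom{m-1}k.$$
We shall attach a dual strategy to each $d$, in such a way that each needs a commodity of its own.

**Lemma 4.1.** *There are vectors $\lambda^d\ge0$ with support $D_d$, and vectors $z^{d,A}\in R^A$ for all $A\subset D_d$ with $|A|\ge2$, such that*
$$\lambda^d\cdot z^{d,A}=1,\qquad\lambda^e\cdot z^{d,A}\le\frac1{2m}\quad\text{if }e\ne d\text{ and }|D_e\cap A|\ne1.$$

*Proof.* Suppose that the vectors with index below $d$ have been chosen. Let $\kappa\ge1$ bound the ratio of any two positive coordinates of any $\lambda^e$, $e<d$. Set $\lambda^d_j=\varepsilon(2m\kappa)^j$ for $j\in D_d$, with $\varepsilon>0$ so small that $\lambda^d\cdot z^{e,A}\le1/(2m)$ for all earlier vectors $z^{e,A}$.

Given $A$, let $a=\max A$ and $z=1_{\{a\}}-\kappa1_{A\setminus\{a\}}$. Then $\lambda^d\cdot z\ge\lambda^d_a/2>0$. Let $e<d$. If $D_e\cap A=\emptyset$, then $\lambda^e\cdot z=0$. If $|D_e\cap A|\ge2$, this intersection contains some $j\ne a$, and $\lambda^e\cdot z\le\lambda^e_a-\kappa\lambda^e_j\le0$. So we may take $z^{d,A}=z/(\lambda^d\cdot z)$. ■

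Call two games *$\eta$-close* if, for each $S$, their sets are within Hausdorff distance $\eta$ in the maximum norm.

**Theorem 4.2.** *For $m\ge6$ there are a polyhedral totally balanced game $V$ and $\eta>0$ such that every economy whose game is $\eta$-close to $V$ has at least $\binom{m-1}{\lfloor m/2\rfloor}$ commodities.*

*Proof.* Let $c^d=1_{D_d\cup\{i_d\}}$. For a large number $H$, let $V$ be generated by the following pairs $(T,y)$.

(a) For every $d$ and $j\in M$, writing $D=D_d$,
$$T=M\setminus\{j\},\qquad y=c^d(T)\,z^{d,D\setminus\{j\}}-H1_{T\setminus D}.$$

(b) For all $d,d'$ such that $D=D_d$ and $D'=D_{d'}$ are distinct,
$$T=M\setminus(D\cap D'),\qquad y=c^d(T)\,z^{d,D\setminus D'}+c^{d'}(T)\,z^{d',D'\setminus D}-H1_{M\setminus(D\cup D')}.$$

These vectors are defined because $k\ge3$ and (7) holds. In both cases $\lambda^d\cdot y=c^d(T)$, and in (b) also $\lambda^{d'}\cdot y=c^{d'}(T)$.

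We claim that $\lambda^e\cdot y\le c^e(T)$ for every other index $e$. For large $H$ this is clear when $D_e$ contains a coordinate carrying the term $-H$. Suppose it contains none. In (a), property (7) then forces $D_e=D$. In (b), we have $D_e\subset D\cup D'$, so $D_e$ meets $D\setminus D'$ and $D'\setminus D$ in the sets $D_e\setminus D'$ and $D_e\setminus D$. By (7), neither is a singleton. In both cases Lemma 4.1 gives $\lambda^e\cdot y\le1$, while $c^e(T)\ge1$ because $D_e$ meets $T$. This proves the claim, and (4) yields $h_M(\lambda^d)\le c^d(M)$ for all $d$.

Choose $\eta>0$ such that
$$\tau:=\eta\max_d\lambda^d(M)<\frac1{12mN}.$$
Let $E$ be an economy whose game is $\eta$-close to $V$, and suppose that $\ell<N$. For each listed pair fix an allocation $x$ of $T$ that attains $y-\eta1_T$. Let $p^d,b^d$ be given by Lemma 2.1 for $S=M$ and $\lambda=\lambda^d$. Then $b^d(M)\le c^d(M)+\tau$. For every listed pair involving $d$, inequality (3) gives
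$$c^d(T)-\tau+\sum_{j\in T\setminus D_d}p^d\cdot x^j\le b^d(T).\tag{8}$$
The pairs (a) show that $b^d(M\setminus\{j\})\ge c^d(M\setminus\{j\})-\tau$. Hence
$$b^d_j\le c^d_j+2\tau\qquad\forall j\in M.\tag{9}$$
Use the same inequality for one $j\ne i_d$, and subtract (9) for the companies other than $j$ and $i_d$. Together with (1) this gives
$$p^d\cdot\omega^{i_d}=b^d_{i_d}\ge1-2m\tau\ge\tfrac12.$$

Thus each $d$ has a commodity $g$ with $p^d_g\omega^{i_d}_g>1/(2N)$. Since $\ell<N$, two indices $d\ne d'$ have the same $g$. Name them so that $p^d_g\le p^{d'}_g$, and put $i=i_d$.

If $D_d=D_{d'}$, then $i\notin D_{d'}\cup\{i_{d'}\}$. By (1) and (9),
$$p^d_g\omega^i_g\le p^{d'}\cdot\omega^i=b^{d'}_i\le2\tau.$$
If $D_d\ne D_{d'}$, take their pair (b). We have $i\in T$, and every member of $T$ lies outside $D_d$ or outside $D_{d'}$. By (8) and (9),
$$p^d_g\omega^i_g\le p^d_g\sum_{j\in T}x^j_g\le\sum_{j\in T\setminus D_d}p^d\cdot x^j+\sum_{j\in T\setminus D_{d'}}p^{d'}\cdot x^j\le2(2m+1)\tau.$$
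In either case $p^d_g\omega^i_g\le6m\tau<1/(2N)$, a contradiction. ■

Theorems 3.2, 3.3 and 4.2 together give the following.

**Corollary 4.3.** *For $m\ge6$,*
$$\binom{m-1}{\lfloor m/2\rfloor}\le\ell(m)\le m^22^{m-1},$$
*so $\log_2\ell(m)=m+O(\log m)$. For polyhedral games the lower bound is sharp up to the factor $4m$.*

## 5. Approximate realization

Let $V$ be a nonnegative game and $\alpha\ge1$. An economy *$\alpha$-approximates* $V$ if
$$V(S)\subset V_E(S)\subset\alpha V(S)\qquad\forall S.$$

**Theorem 5.1.** *Every nonnegative totally balanced game is $m$-approximated by an economy with $m$ commodities.*

*Proof.* Scale so that $K_T\subset[0,1]^T$. Let $\omega^i=1_{\{i\}}$ and
$$f_i(x)=\inf\{m\,c\cdot x/\lambda_i:\ (\lambda,c)\in P,\ \lambda_i>0\}.$$
These functions are concave and continuous, as in Lemma 3.1. If $y\in K_T$, then $\lambda_iy_i\le c(T)$ on $P$, so the equal division $x^i=1_T/|T|$ attains $y$. Conversely, every allocation of $S$ satisfies $\sum_{i\in S}\lambda_if_i(x^i)\le m\,c(S)$ on $P$. By Lemma 2.2, $V_E(S)\subset mV(S)$. ■

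For the lower bounds we record where each commodity goes. Given an allocation $x$ of $T$, let
$$\xi_g(x,j)=\frac{(x^j_g-\omega^j_g)_+}{\sum_{i\in T}(x^i_g-\omega^i_g)_+}\qquad(j\in T),$$
with $0/0=0$. Then $\sum_j\xi_g(x,j)\le1$. Total gains of commodity $g$ equal total losses, so
$$x^j_g-\omega^j_g\le\xi_g(x,j)\,\omega_g(T\setminus\{j\}).\tag{10}$$

**Lemma 5.2.** *Let $E$ $\alpha$-approximate a nonnegative game $V$, and let $D\subsetneq S$ satisfy $h_S(1_D)\le1$. There are numbers $b_j\ge0$, $j\in D$, and $q_g\ge0$, $g=1,\dots,\ell$, with total sum at most $\alpha$, such that*
$$1\le b_j+\sum_gq_g\xi_g(x,j)$$
*whenever $T\subset S$, $T\cap D=\{j\}$, and $x$ is an allocation of $T$ with $f_j(x^j)\ge1$.*

*Proof.* Apply Lemma 2.1 with $\lambda=1_D$, and set $q_g=p_g\omega_g(S\setminus D)$. By (1), the total sum is $b(S)\le\alpha$. Since $0\in V_E(\{j\})$, inequality (3) gives $b_j\ge0$. The last assertion follows from (2) and (10). ■

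In the first example the prices are forced to act as a random access code (cf. [1]).

**Theorem 5.3.** *If $m>8\alpha^2$, there is a nonnegative polyhedral totally balanced game for which every $\alpha$-approximating economy has at least $2^{m/(8\alpha^2)-1}$ commodities.*

*Proof.* Let $r=\lceil3\alpha\rceil$ and $k=\lfloor(m-1)/r\rfloor$. Then $k\ge m/(4\alpha)-1>\alpha$. Choose a company $o$ and disjoint groups $G_1,\dots,G_k$ of $r$ other companies each. Let $V$ be generated by the pairs $(G_t\cup\{o\},1_{G_t})$. In an $\alpha$-approximating economy, fix allocations $x(t)$ attaining these outcomes.

Let $D=\{j_1,\dots,j_k\}$ with $j_t\in G_t$. By (4) with $c=1_{\{o\}}$, we have $h_M(1_D)\le1$. Put $Z_g=\sum_t\xi_g(x(t),j_t)$. Summing Lemma 5.2 over $t$ gives $k\le\alpha\max(1,\max_gZ_g)$. Hence $\max_gZ_g\ge k/\alpha$ for every $D$.

Now choose the $j_t$ independently and uniformly. Since $2^u\le1+u$ on $[0,1]$,
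$$2^{k/\alpha}\le\sum_g\mathbb E\,2^{Z_g}\le\ell(1+1/r)^k\le\ell e^{k/(3\alpha)}\le\ell\,2^{k/(2\alpha)}.$$
Therefore $\log_2\ell\ge k/(2\alpha)\ge m/(8\alpha^2)-1$. ■

To reach factors close to $m$ we use uniquely intersecting sets, an idea from communication complexity and extended formulations [7, 13]. The estimate we need has a short direct proof.

**Lemma 5.4.** *Let $J$ be finite. Let $\xi(B,a)\ge0$, for $a\in B\subset J$, satisfy $\sum_{a\in B}\xi(B,a)\le1$ for every $B$. Choose $A\subset J$ uniformly, and then $C\subset J\setminus A$ uniformly. Then*
$$X=\mathbb E\Big[\sum_{a\in A}\xi(C\cup\{a\},a)\,\Big|\,A\Big]\qquad\text{satisfies}\qquad\mathbb E\,(5/4)^X\le2.$$

*Proof.* For $a\notin C$ let $\phi_a=\xi(C\cup\{a\},a)\in[0,1]$. Put $U=\sum_{a\in A}\phi_a$ and $U'=\sum_{a\notin A\cup C}\phi_a$. For every $A$,
$$\mathbb E[U'\mid A]=2^{-|J\setminus A|}\sum_{B\subset J\setminus A}\ \sum_{a\in B}\xi(B,a)\le1.$$
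Given $C$, the other elements belong to $A$ independently with probability $2/3$. The convex function $\frac23(5/4)^\phi+\frac13\,2^{-\phi}$ equals 1 at $\phi=0$ and at $\phi=1$. Hence $\mathbb E[(5/4)^U2^{-U'}]\le1$. Jensen's inequality, applied conditionally on $A$, gives $\frac12\,\mathbb E\,(5/4)^X\le1$. ■

**Theorem 5.5.** *For every $m\ge2$ there is a nonnegative polyhedral totally balanced game such that every $\alpha$-approximating economy with $\ell$ commodities satisfies*
$$\alpha\ge\frac m{800\ln^2(\ell m)}.$$

*Proof.* Let $n=\lfloor\sqrt{m/2}\rfloor$, and let $I$ be the disjoint union of two $n$-element sets $I_1,I_2$. Choose a company $o$, and identify $\binom{2n}2$ other companies with the two-element subsets of $I$. Call such a subset *mixed* if it meets both $I_1$ and $I_2$.

For $B\subset I$, let $T_B$ consist of $o$ and the two-element subsets of $B$, and let $D_B$ consist of the mixed ones. Let $V$ be generated by the pairs $(T_B,1_{D_B})$. In an $\alpha$-approximating economy fix allocations $x(B)$ attaining these outcomes, and write $\xi_g(B,j)=\xi_g(x(B),j)$.

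For $A\subset I$, obtain $S_A$ from $M$ by deleting the two-element subsets of $A$ that are not mixed. If $T_B\subset S_A$, then $A\cap B$ has at most one element in each of $I_1,I_2$, so $|D_A\cap D_B|\le1$. By (4) with $c=1_{\{o\}}$, we have $h_{S_A}(1_{D_A})\le1$.

Choose $A\subset I$ uniformly and then $C\subset I\setminus A$ uniformly. For $j\in D_A$, the set $B=C\cup j$ satisfies $T_B\subset S_A$ and $T_B\cap D_A=\{j\}$. Put
$$Z_g=\mathbb E\Big[\sum_{j\in D_A}\xi_g(C\cup j,j)\,\Big|\,A\Big].$$
Summing Lemma 5.2 over $j$ and averaging over $C$ gives $|D_A|\le\alpha(1+\max_gZ_g)$. Hence
$$n^2/4\le\alpha\big(1+\mathbb E\max_gZ_g\big).\tag{11}$$

We bound the right side by applying Lemma 5.4 twice. Let $A_\nu=A\cap I_\nu$ and $C_\nu=C\cap I_\nu$. The pairs $(A_1,C_1)$ and $(A_2,C_2)$ are independent. For $b\in B\subset I_2$ define the following function of $A_1$:
$$\theta_g(B,b)=\mathbb E\Big[\sum_{a\in A_1}\xi_g\big(C_1\cup\{a\}\cup B,\{a,b\}\big)\,\Big|\,A_1\Big].$$
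Then
$$Z_g=\mathbb E\Big[\sum_{b\in A_2}\theta_g(C_2\cup\{b\},b)\,\Big|\,A\Big].\tag{12}$$

Set $L=\log_{5/4}(2\ell n^2)$. For fixed $g$ and $B$, the sum $\sum_{b\in B}\theta_g(B,b)$ is the variable $X$ of Lemma 5.4 for $J=I_1$ and
$$\xi(B_1,a)=\sum_{b\in B}\xi_g(B_1\cup B,\{a,b\}).$$
This sum is at most $n$, and by Markov's inequality it exceeds $L$ with probability at most $1/(\ell n^2)$. Let $\theta'_g(B,\cdot)$ equal $\theta_g(B,\cdot)$ when the sum is at most $L$, and zero otherwise. Put $\theta''_g=\theta_g-\theta'_g$, and split (12) accordingly as $Z_g=Z'_g+Z''_g$.

We have $\mathbb E\,\theta''_g(B,b)\le1/(\ell n)$. By independence, $\mathbb E\sum_gZ''_g\le1$. Next, for fixed $A_1$, Lemma 5.4 applies to $\theta'_g/L$ on $J=I_2$. It gives $\mathbb E\,(5/4)^{Z'_g/L}\le2$. Summing over $g$ and using Jensen's inequality,
$$\mathbb E\max_gZ'_g\le L\log_{5/4}(2\ell)\le L^2.$$
Thus (11) yields $n^2/4\le\alpha(2+L^2)$. Finally, $n^2\ge m/8$ and $3\le L\le\log_{5/4}(\ell m)$, so $2+L^2\le25\ln^2(\ell m)$. The stated bound follows. ■

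## 6. Conclusions

A game with side payments needs linearly many commodities [10], and a single efficient set at most quadratically many [3]. We have shown that the efficient sets of all coalitions together need $2^{m+O(\log m)}$ in the worst case. The reason is visible in (3). Every coalition with no duality gap must deliver a priced commodity to companies of positive weight, and different dual strategies can impose incompatible deliveries.

For nonnegative games, Theorems 3.2 and 5.3 show that each fixed approximation factor needs $2^{\Theta(m)}$ commodities. Theorems 5.1 and 5.5 show that polynomially many commodities improve the factor $m$ by at most $O(\log^2m)$.

We have not determined the polynomial factor in $\ell(m)$. Nor have we determined the exact trade-off between $\ell$ and $\alpha$ when $\alpha$ grows like a fractional power of $m$. The lower bounds concern the whole outcome sets, including outcomes in which a company obtains less than it could alone. They say nothing about economies required to reproduce only the individually rational outcomes.
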